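\documentclass[a4paper,12pt,reqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\Correct}{Correct}

\title{Switching Subgradient Schemes with Few Constraint Evaluations
for Relatively Lipschitz-Continuous Convex Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching Mirror Descent of Titov, Stonyakin, Alkousa, Ablaev and Gasnikov solves a relatively Lipschitz-continuous convex problem with $m$ constraints in $N=O(\varepsilon^{-2})$ iterations, at the price of $O(mN)$ function evaluations. We propose a randomized scheme that always returns a solution of the same quality. It makes $O(N)$ Mirror Descent steps and, for any fixed $\gamma>0$, only $O(N+mN^{1/3}\log^{\gamma}N)$ evaluations on average. The reference function is arbitrary, and no Slater point is needed. For inexact models with growth of order $p$, the exponent $1/3$ becomes $1/(p+1)$. For $p\ge2$ we prove that $\Omega(N+mN^{1/(p+1)})$ oracle calls are necessary. Our methods attain this bound up to a constant outside a narrow range of $m$, and up to a factor $\log\log N$ inside it. For minimax problems and for problems that are Lipschitz-continuous in the classical sense, they attain it for all $m$. This is new even in the Euclidean case.
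\end{abstract}

\section*{Introduction}

Many non-smooth convex functions have subgradients that are large in norm but small when measured against a suitable convex \emph{reference function} $d$. Let
$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle
$$
be the Bregman divergence of $d$. A function $F$ is called \emph{relatively Lipschitz-continuous} (cf.\ Lu \cite{Lu}) if
\begin{equation}\label{rel}
\langle\nabla F(x),x-y\rangle\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q.
\end{equation}
Here $d$ need not be strongly convex, and $V$ need not satisfy any triangle inequality.

Titov, Stonyakin, Alkousa, Ablaev and Gasnikov \cite{Titov} generalized \eqref{rel} to an inexact $(\delta,\phi,V)$--model and extended the switching subgradient scheme \cite{Polyak,NY} to it. Their main theorem gives a point whose objective residual and constraint violation are both at most $\varepsilon+\delta$. Under \eqref{rel} this takes $N=O(\varepsilon^{-2})$ iterations, which cannot be improved. However, before a step is declared productive, all $m$ constraints have to be evaluated. This remains true for the versions in \cite[Appendix A]{Titov} that are designed for several constraints. The total cost is therefore $O(mN)$. Later papers on relative Lipschitz continuity treat adaptive step-sizes \cite{Adaptive,MirrorPolyak} and online problems \cite{Savchuk}. To our knowledge, none of them reduces this product.

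More is known about minimizing the maximum of $m$ functions. Shalev-Shwartz and Wexler \cite{SSW} turn any online learner with mistake bound $C$ into a method that makes $m$ bounded losses smaller than $\varepsilon$ in $O((C+m\log m)/\varepsilon)$ steps. For Lipschitz-continuous functions on the Euclidean ball, Carmon, Jambulapati, Jin and Sidford \cite{Ball} proved the lower bound $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$ and nearly matched its first term by ball-oracle acceleration. Asi et al.\ \cite[Theorem 4]{Asi} then obtained the upper bound
\begin{equation}\label{asi}
O\left(\left[m\left(\varepsilon^{-1}\log m\right)^{2/3}+\varepsilon^{-2}\right]\log^2\varepsilon^{-1}\right).
\end{equation}
This approach was carried over to the simplex in \cite{Game}, where it relies on a strongly convex $d$ and a relaxed triangle inequality for $V$. Uniform sampling also saves evaluations when many components are nearly active \cite{Gladin}. These results do not cover constrained problems under \eqref{rel}.

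Our scheme uses no acceleration. It checks randomly chosen constraints and only rarely inspects all of them, at an average of recent iterates. If a constraint is badly violated at the average, then it is badly violated at one of the iterates. We return to that iterate and make a long step from it, which can happen only a few times.

Several ingredients are known. The step-size is of Polyak type (for Bregman versions see \cite{Kiwiel,MirrorPolyak}). Constraints are sampled with adaptive weights as in \cite{Clarkson,SSW,Cotter}. Trading large violations against the growth of a potential is the width reduction of Christiano et al.\ \cite{Christiano}. The weights are non-exponential, as in \cite{AB}. The search for the optimal value borrows from level methods \cite{LNN} and from binary search with errors \cite{Rivest}.

The paper has 4 main sections. Section \ref{s1} states the problem and analyzes one round of the scheme. Section \ref{s2} contains the complete method and the main theorem. Section \ref{s3} treats relatively and classically Lipschitz-continuous functionals, and Section \ref{s4} gives the lower bound. Two proofs are placed in the appendices.

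Our results are the following.
\begin{itemize}
\item For the $(\delta,\phi,V)$--model we keep the accuracy $\varepsilon+\delta$ and the $O(N)$ Mirror Descent steps of \cite{Titov}. The number of evaluations drops from $O(mN)$ to $O(N+mN^{1/(p+1)}\log^\gamma N)$ in expectation, for any fixed $\gamma>0$. One can always take $p=1$, and $p=2$ under \eqref{rel}.
\item The logarithm can be removed for minimax problems, for problems with a known optimal value, and for classically Lipschitz-continuous problems. In particular, \eqref{asi} improves to $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$, which equals the lower bound of \cite{Ball}.
\item For every $p\ge2$, any randomized method needs $\Omega(N+mN^{1/(p+1)})$ oracle calls in the worst case.
\end{itemize}

\section{Inexact Model with Several Constraints and Randomized Rounds of Mirror Descent}\label{s1}

Let $Q$ be a closed convex subset of a finite-dimensional normed space. Let $f,g_1,\dots,g_m:Q\to\mathbb R$ be convex, and put $g=\max_i g_i$. We study the problem
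\begin{equation}\label{main}
f(x)\to\min_{x\in Q,\ g(x)\le0}.
\end{equation}
Let $x^*$ be a solution and $f^*=f(x^*)$. The reference function $d$ is convex and differentiable. We are given $x^0\in Q$ and $\Theta_0>0$ with $V(x^*,x^0)\le\Theta_0^2$.

Let $\phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\phi(0)=0$. Fix $p\ge1$ such that
\begin{equation}\label{growth}
\phi(vt)\ge v^p\phi(t)\qquad\forall v\ge1,\ t\ge0.
\end{equation}
By convexity, $p=1$ is always admissible. The constants in our $O(\cdot)$ estimates depend only on $p$, unless stated otherwise.

\begin{definition}[\cite{Titov}]
Let $\delta\ge0$. A convex function $F$ admits a $(\delta,\phi,V)$--model if for each $x\in Q$ there is a convex function $\psi_F(\cdot,x)$ with $\psi_F(x,x)=0$ such that
\begin{equation}\label{model}
F(x)+\psi_F(y,x)\le F(y),\qquad-\psi_F(y,x)\le\phi^{-1}(V(y,x))+\delta\qquad\forall y\in Q.
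\end{equation}
\end{definition}

We assume that $f,g_1,\dots,g_m$ admit such models. As in \cite{Titov}, we also assume that the point
$$
Mirr_h(x,\psi_F)\in\argmin_{y\in Q}\{h\psi_F(y,x)+V(y,x)\},\qquad h>0,
$$
exists and can be computed. Computing it is a \emph{Mirror Descent step}. Computing the value of one of the functions $f,g_i$ at one point is an \emph{evaluation}.

\begin{remark}
In \cite{Titov} the objective and the constraint have their own functions $\phi_f,\phi_g$, which may be non-convex. The stopping rule there depends only on their conjugates, hence only on their convex envelopes. If $\chi$ is the minimum of the two envelopes, then $\phi(t)=\int_0^t\chi(u)u^{-1}du$ is convex and $\chi(t/2)\le\phi(t)\le\chi(t)$. Thus passing to one convex $\phi$ changes the worst-case estimates only by a factor $2$ in $\varepsilon$.
\end{remark}

Fix a tolerance $\tau>0$ and put
$$
N_\tau=\Theta_0^2/\phi(\tau),\qquad T_\tau=N_\tau^{1/(p+1)}.
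$$
A \emph{state} $X=(x,s)$ consists of a point $x=x(X)\in Q$ and a \emph{score} $s=s(X)\ge0$. It is \emph{valid} if $V(x^*,x)+s\phi(\tau)\le\Theta_0^2$. The state $(x^0,0)$ is valid, and every valid state has $s\le N_\tau$.

Let $F$ admit a model, and let $\Delta=F(x)-\delta$. If $\Delta\le0$, put $\Step(X,F)=X$. Otherwise choose $h\in\partial\phi(\Delta)$, note that $h>0$, and put
$$
\Step(X,F)=\bigl(Mirr_h(x,\psi_F),\ s+\phi(\Delta)/\phi(\tau)\bigr).
$$
By \eqref{growth},
\begin{equation}\label{gain}
F(x(X))=\delta+v\tau,\ v>1\quad\Longrightarrow\quad s(\Step(X,F))\ge s(X)+v^p.
\end{equation}
The next statement is essentially \cite[Lemma 1.1]{Titov} with the best step-size.

\begin{lemma}\label{valid}
If $X$ is valid and $F(x^*)\le0$, then $\Step(X,F)$ is valid.
\end{lemma}

\begin{proof}
Let $\Delta>0$, $x^+=Mirr_h(x,\psi_F)$ and $t=\phi^{-1}(V(x^+,x))$. The optimality condition for $x^+$ and the three-point identity give
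$$
V(x^*,x)-V(x^*,x^+)\ge h\psi_F(x^+,x)-h\psi_F(x^*,x)+V(x^+,x).
$$
By \eqref{model}, $\psi_F(x^+,x)\ge-t-\delta$ and $-\psi_F(x^*,x)\ge\Delta+\delta$. So the right-hand side is at least $h(\Delta-t)+\phi(t)\ge\phi(\Delta)$.
\end{proof}

Let $F_0,\dots,F_m$ admit models. Usually $F_i=g_i$ for $i\ge1$, and $F_0=f-\ell$ for a trial level $\ell$. Define the convex non-negative functions
$$
e_i(x)=\tau^{-1}\bigl(F_i(x)-\delta-\tau\bigr)_+ .
$$
Let $X$ be the current state and $X'$ a stored state with $s(X')\le s(X)$. Write $e=e_i(x(X'))$. The operation $\Correct(i,X')$ is the following:
$$
\text{if }\ s(X')+(1+e)^p>s(X)+1,\ \text{ then set }\ X:=\Step(X',F_i).
$$
The condition forces $e>0$. So by \eqref{gain}, each executed $\Step$ raises the current score by more than $1$. Whether or not a $\Step$ is executed, after the operation we have
\begin{equation}\label{corr}
s(X)-s(X')\ge(1+e)^p-1\ge\max\{e,e^p\}.
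\end{equation}

A \emph{round}, listed as Algorithm \ref{round}, receives a number $\sigma>0$ and integer \emph{ranks} $j_0,\dots,j_m\ge0$ with
\begin{equation}\label{ranks}
\sum_{i=0}^m2^{j_i}\le2(m+1).
\end{equation}
Let $\pi$ be the probability vector proportional to $(2^{j_i})_i$, and let $G_j=\{i:j_i=j\}$. Functions of higher rank are both sampled and inspected more often. For a set $B$ of iterations, $x^B$ denotes the mean of the points $x^t$, $t\in B$.

\begin{algorithm}[htb]
\caption{One round of randomized Mirror Descent.}\label{round}
\begin{algorithmic}[1]
\REQUIRE a state $X$, $\sigma>0$, ranks satisfying \eqref{ranks}.
\STATE $s_0:=s(X)$; let $K$ be the least power of $2$ with $K\ge\max\{2(m+1),512(\sigma+1)\}$.
\STATE Run the loop below. As soon as $s(X)>s_0+\sigma$, return $X$ (``non-productive round'').
\LOOP
\FOR{$t=1,\dots,K$}
\STATE $X_t:=X$, $x^t:=x(X)$; draw $i_t\sim\pi$; $\Correct(i_t,X_t)$.\label{sample}
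\FOR{each $j$ such that $G_j\ne\emptyset$ and $2^{-j}K$ divides $t$}
\STATE $B:=\{t-2^{-j}K+1,\dots,t\}$; choose $i\in G_j$ maximizing $e_i(x^B)$.\label{group}
\STATE Find $u\in B$ with $e_i(x^u)\ge e_i(x^B)$; $\Correct(i,X_u)$.\label{back}
\ENDFOR
\ENDFOR
\STATE $y:=x^{\{1,\dots,K\}}$, $\alpha:=\sum_i\pi_ie_i(y)$.
\STATE If $\alpha\le1/128$, return $X$ and $y$ (``productive round'').
\STATE Draw $i$ with probability $\pi_ie_i(y)/\alpha$; choose $u\in\{1,\dots,K\}$ maximizing $e_i(x^u)$; $\Correct(i,X_u)$.\label{tail}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The index $u$ in line \ref{back} is found by halving. By convexity, one of the two halves $B'$ of $B$ has $e_i(x^{B'})\ge e_i(x^B)$, and we continue with this half.

\begin{lemma}[Main Lemma]\label{mainlemma}
A round executes $\Step$ at most $\sigma+1$ times and makes $O(m+\sigma)$ evaluations in expectation. A non-productive round raises the score by more than $\sigma$. The output $y$ of a productive round satisfies
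\begin{equation}\label{prod}
\sum_i\pi_ie_i(y)\le\frac1{128},\qquad e_i(y)\le(2^{-j_i}\sigma)^{1/p}\quad(i=0,\dots,m).
\end{equation}
\end{lemma}

\begin{proof}
Every executed $\Step$ adds more than $1$ to the score, and before the last one the total increase is at most $\sigma$. This bounds their number. The claim on non-productive rounds and the first inequality in \eqref{prod} hold by construction.

Call one execution of the body of the outer loop a \emph{sweep}. Consider the last sweep of a productive round and fix $j$ with $G_j\neq\emptyset$. The corresponding $2^j$ blocks $B$ partition $\{1,\dots,K\}$. Let $D_B$ be the increase of the score during the iterations of $B$, so that $\sum_BD_B\le\sigma$. The state $X_u$ in line \ref{back} was stored during $B$. Hence \eqref{corr} and the choice in line \ref{group} give $e_i(x^B)^p\le D_B$ for all $i\in G_j$. By Jensen's inequality,
$$
e_i(y)\le2^{-j}\sum_Be_i(x^B)\le2^{-j}\sum_BD_B^{1/p}\le(2^{-j}\sigma)^{1/p}.
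$$

In one sweep, line \ref{group} makes at most $\sum_j2^j|G_j|\le2(m+1)$ evaluations. The halving makes at most $\sum_{j\le\log_2K}2^{j+1}\log_2(2^{-j}K)\le4K$. All other operations make $O(K+m)$. So a sweep costs $O(m+\sigma)$. It remains to show that, conditionally on the past, a sweep ends the round with probability at least $1/2$.

Put $w=\sigma^{1/p}$ and
$$
Z=\frac1K\sum_t\sum_i\pi_i\min\{e_i(x^t),w\},
$$
where $t$ runs over the iterations that are started in this sweep. Both $x^t$ and the event that iteration $t$ is started are determined before $i_t$ is drawn. Therefore
$$
\mathbb EZ=\frac1K\,\mathbb E\sum_t\min\{e_{i_t}(x^t),w\}\le\frac{\sigma+w}{K}\le\frac{2\sigma+1}K\le\frac1{256}.
$$
Indeed, the last term of the sum is at most $w$. By \eqref{corr}, each earlier term is at most the increase of the score in line \ref{sample}, and these increases total at most $\sigma$.

Suppose that line \ref{tail} is reached, so $\alpha>1/128$. Let $I$ be the set of $i$ with $\max_te_i(x^t)\le w$. If the drawn index is not in $I$, then \eqref{corr} gives $s(X)>s_0+\sigma$, and the round ends. By convexity, $\sum_{i\in I}\pi_ie_i(y)\le Z$. So the drawn index lies in $I$ with conditional probability at most $128Z$. Hence the round continues with probability at most $128\,\mathbb EZ\le1/2$.
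\end{proof}

This proof uses no property of $\Step$ other than \eqref{gain}. We will take advantage of this in Appendix A.

We now choose the ranks for a sequence of rounds with a fixed $\sigma$. Let $W_i$ be the sum of the values $e_i(y)$ over the productive rounds made so far. The level in $F_0$ may differ from round to round. Let $q$ be the least integer with $2^q>m+1$, and put
$$
b_j=\sum_{r=0}^{j-1}(2^{-r}\sigma)^{1/p},\qquad P(u)=\sum_{j=0}^q2^j(u-b_j)_+,
$$
$$
\Psi(W)=\min_{\lambda\in\mathbb R}\Bigl\{\lambda+\frac1{m+1}\sum_{i=0}^mP(W_i-\lambda)\Bigr\}.
$$
The function in braces is piecewise linear and tends to $+\infty$ as $\lambda\to\pm\infty$. Take a minimizer $\lambda$ and set
\begin{equation}\label{rule}
j_i=\min\{j\ge0:\ W_i-\lambda\le b_j\}.
\end{equation}

\begin{lemma}\label{weights}
The ranks \eqref{rule} are well defined and satisfy \eqref{ranks}. If they are used in all rounds and $n\ge4p\sigma^{1/p}$, then $\max_iW_i\le n$ as long as at most $16n$ rounds have been productive.
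\end{lemma}

\begin{proof}
The right derivative at the minimizer is non-negative, that is,
$$
\sum_{i=0}^m\ \sum_{j\le q:\ b_j<W_i-\lambda}2^j\le m+1.
$$
Since $2^q>m+1$, we get $W_i-\lambda\le b_q$ for all $i$. The inequality then reads $\sum_i(2^{j_i}-1)\le m+1$, which is \eqref{ranks}.

After a productive round, \eqref{prod} gives $W_i+e_i(y)-\lambda\le b_{j_i+1}$. To the left of $b_{j_i+1}$ the slope of $P$ is less than $2^{j_i+1}$. Keeping the same $\lambda$, we see that $\Psi$ grows by at most
$$
\frac{2}{m+1}\sum_i2^{j_i}e_i(y)\le4\sum_i\pi_ie_i(y)\le\frac1{32}.
$$
Also $\Psi(0)\le0$, and $\lambda\le\Psi(W)$ because $P\ge0$. Finally, $b_q\le\sigma^{1/p}/(1-2^{-1/p})\le2p\sigma^{1/p}\le n/2$. Hence $W_i\le\Psi(W)+b_q\le16n/32+n/2=n$.
\end{proof}

\section{Level Search and the Switching Scheme for the General Model}\label{s2}

Put
$$
\Phi(x,\ell)=\max\{f(x)-\ell,\ g(x)\}.
$$
This function is jointly convex. A level $\ell$ is \emph{accepted} if we have found a \emph{witness} $y\in Q$ with $\Phi(y,\ell)\le2\tau+\delta$. It is \emph{rejected} if we have established that $\ell<f^*$. To \emph{resolve} a level means to do one of the two.

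\begin{lemma}\label{levels}
Let $N_\tau\ge4$ and $1\le S\le\log_2N_\tau$. Any levels $\ell_1>\dots>\ell_S$ can be resolved in either of the following ways:
\begin{itemize}
\item[(a)] with $O(N_\tau)$ Mirror Descent steps and $O(N_\tau+SmT_\tau)$ expected evaluations;
\item[(b)] with $O(SN_\tau)$ Mirror Descent steps and $O(SN_\tau+mT_\tau)$ expected evaluations.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) here. Part (b) is proved in Appendix A.

Let $n=\lceil4pT_\tau\rceil$ and $\sigma=N_\tau/(Sn)$. Then $\sigma^{1/p}\le(N_\tau/T_\tau)^{1/p}=T_\tau$, so Lemma \ref{weights} applies. Start from $X=(x^0,0)$. For $a=1,\dots,S$, reset $W$ to $0$, keep the current state, and run rounds with $F_0=f-\ell_a$ until $n$ of them have been productive. By Lemma \ref{weights} and convexity, all $e_i$ are at most $1$ at the mean of their outputs. This mean is therefore a witness for $\ell_a$.

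If $s(X)>N_\tau$ at the end of some round, we stop and reject the current level $\ell_a$ and all lower ones. This is correct. All levels used so far are at least $\ell_a$, so if $\ell_a\ge f^*$, then all states are valid by Lemma \ref{valid}.

There are at most $Sn$ productive and at most $Sn+1$ non-productive rounds. By Lemma \ref{mainlemma}, they make $O(Sn(\sigma+1))=O(N_\tau+ST_\tau)$ Mirror Descent steps. This is $O(N_\tau)$, since $T_\tau\le\sqrt{N_\tau}$. The expected number of evaluations is $O(Sn(m+\sigma))=O(N_\tau+SmT_\tau)$.
\end{proof}

\begin{remark}\label{one}
For $S=1$ this procedure applies to any functions $F_0,\dots,F_m$ that admit models. We call it a \emph{test}. A test either finds $y$ with $\max_iF_i(y)\le2\tau+\delta$, or shows that $\max_iF_i(x^*)>0$. If $\max_iF_i(x^*)\le0$, then $y$ is a mean of points of valid states.
\end{remark}

Let $R=\phi^{-1}(\Theta_0^2)$. By \eqref{model}, the point $x$ of any valid state satisfies
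\begin{equation}\label{range}
F(x)-F(x^*)\le-\psi_F(x^*,x)\le R+\delta,\qquad F\in\{f,g_1,\dots,g_m\}.
\end{equation}
So $x^0$ already solves the problem if $\varepsilon\ge R$. From now on $0<\varepsilon<R$, and
$$
N=N_{\varepsilon/4}=\frac{\Theta_0^2}{\phi(\varepsilon/4)},\qquad T=N^{1/(p+1)}.
$$
The complete method is Algorithm \ref{full}. It has two versions, (a) and (b), according to the part of Lemma \ref{levels} used to resolve the levels.

\begin{algorithm}[htb]
\caption{Randomized switching scheme for the $(\delta,\phi,V)$--model.}\label{full}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon,\delta,\phi,p,x^0,\Theta_0$, an integer $k\ge1$.
\STATE Run a test with $\tau=\varepsilon/4$, $F_0\equiv0$, $F_i=g_i$; let $\bar y$ be its output.
\STATE $z:=\bar y$, $\ell:=f(\bar y)-R-\delta$.
\STATE Let $\eta$ be the least number of the form $(3/2)^r\varepsilon$, $r\in\mathbb N$, with $\eta\ge R$.
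\WHILE{$\eta>\varepsilon$}
\STATE $\tau:=\eta/6$, $S:=\lceil(\log_2N_\tau)^{1/k}\rceil$, $\ell_u:=\ell+2^{-u}R$ for $u\ge0$.
\STATE $a:=0$, $y:=\bar y$.
\FOR{$r=k-1,\dots,0$}
\STATE Resolve the levels $\ell_{a+cS^r}$, $c=1,\dots,S-1$.
\STATE If any is accepted, let $a$ be the largest accepted index and $y$ its witness.
\ENDFOR
\STATE If $a=S^k-1$, set $z:=y$. Otherwise set $z:=(z+y)/2$ and $\ell:=\ell_{a+1}$.
\STATE $\eta:=2\eta/3$.
\ENDWHILE
\ENSURE $\widehat x:=z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Randomized switching scheme for the general model]\label{thm}
Let $f,g_1,\dots,g_m$ be convex functions satisfying \eqref{model}, and let \eqref{growth} hold. Let $k\ge1$ be an integer and $L=(\log_2N)^{1/k}$. Then Algorithm \ref{full} stops almost surely, and its output always satisfies
$$
f(\widehat x)-f^*\le\varepsilon+\delta\quad\text{and}\quad g(\widehat x)\le\varepsilon+\delta .
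$$
Version (a) makes $O(kN)$ Mirror Descent steps and, in expectation,
$$
O\bigl(k\,(N+LmN^{1/(p+1)})\bigr)\ \text{ evaluations}.
$$
Version (b) makes $O(kLN)$ Mirror Descent steps and, in expectation,
$$
O\bigl(k\,(LN+mN^{1/(p+1)})\bigr)\ \text{ evaluations}.
$$
\end{theorem}

\begin{proof}
We show that whenever the condition $\eta>\varepsilon$ is checked,
\begin{equation}\label{inv}
\ell\le f^*,\qquad\Phi(z,\ell)\le\eta+\delta.
\end{equation}
At the end $\eta=\varepsilon$, so \eqref{inv} gives the stated accuracy.

The point $x^*$ is feasible, so the initial test returns a point $\bar y$, and $g(\bar y)\le\varepsilon/2+\delta$. By Remark \ref{one}, \eqref{range} and convexity, $f(\bar y)\le f^*+R+\delta$. Hence \eqref{inv} holds initially.

Consider one pass of the outer loop. We have $\varepsilon/4\le\tau\le R/4$, and so
$$
N_\tau=\phi(R)/\phi(\tau)\ge R/\tau\ge4.
$$
Thus $1\le S-1\le\log_2N_\tau$, and Lemma \ref{levels} applies. The number $\ell$ never decreases, so $\bar y$ is a witness for $\ell_0=\ell+R$.

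After the inner iteration with exponent $r$, the point $y$ is a witness for $\ell_a$, and either $a+S^r=S^k$ or $\ell_{a+S^r}$ has been rejected. Indeed, if the level with $c=S-1$ is accepted, this property is inherited from the previous iteration (for the first iteration, $a+S^r=S^k$). Otherwise $\ell_{a+S^r}$ has just been rejected. So after the inner loop $\Phi(y,\ell_a)\le\eta/3+\delta$, and there are two cases.

If $a=S^k-1$, then $\ell_a-\ell\le2R/N_\tau\le2\tau=\eta/3$. Hence $\Phi(y,\ell)\le2\eta/3+\delta$.

Otherwise $\ell_{a+1}=(\ell+\ell_a)/2$ has been rejected, so $\ell_{a+1}<f^*$. By joint convexity,
$$
\Phi\Bigl(\frac{z+y}2,\ell_{a+1}\Bigr)\le\frac12\Bigl(\eta+\frac\eta3\Bigr)+\delta=\frac{2\eta}3+\delta.
$$
In both cases \eqref{inv} is preserved.

The tolerances in the outer loop are $\tau=(3/2)^r\varepsilon/4$, $r=0,1,\dots$. For them \eqref{growth} gives
\begin{equation}\label{geom}
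N_\tau\le(2/3)^{pr}N,\qquad T_\tau\le(2/3)^{r/2}T.
\end{equation}
Each pass calls Lemma \ref{levels} exactly $k$ times, with $S-1\le L$ levels. Summing the geometric series proves the estimates.
\end{proof}

\begin{remark}[The choice of $k$]\label{window}
Let $\rho=\max\{N/(mT),\,mT/N\}$ and $k=\lceil\ln\log_2N/\ln(2\rho)\rceil$, so that $L\le2\rho$. Use version (a) if $mT\le N$ and version (b) otherwise. The expected total number of steps and evaluations is then
$$
O\left(\bigl(N+mN^{1/(p+1)}\bigr)\Bigl(1+\frac{\ln\log_2N}{\ln(2\rho)}\Bigr)\right).
$$
The last factor is always $O(\log\log N)$. It is at most $1+1/\gamma$ whenever $m$ differs from $N^{p/(p+1)}$, in either direction, by a factor of at least $(\log_2N)^\gamma$.
\end{remark}

\section{Relatively and Classically Lipschitz-Continuous Functionals}\label{s3}

Under \eqref{rel} we may take $\psi_F(y,x)=\langle\nabla F(x),y-x\rangle$, $\delta=0$, $\phi(t)=t^2/(2M^2)$ and $p=2$. The step-size is $h=F(x)/M^2$, and $N=32M^2\Theta_0^2/\varepsilon^2$. For fixed $k$, version (a) makes $O(M^2\Theta_0^2/\varepsilon^2)$ Mirror Descent steps, as do the methods of \cite{Titov}. Its expected number of evaluations is
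$$
O\left(\frac{M^2\Theta_0^2}{\varepsilon^2}+m\Bigl(\frac{M\Theta_0}{\varepsilon}\Bigr)^{2/3}\log^{1/k}N\right)
\qquad\text{instead of}\qquad
O\left(m\,\frac{M^2\Theta_0^2}{\varepsilon^2}\right).
$$

In three situations the logarithm can be removed for all $m$. One of them is the classical Lipschitz setting, where
\begin{equation}\label{norm}
\|\nabla F(x)\|_*\le M,\qquad V(y,x)\ge\phi(M\|y-x\|)
\end{equation}
for all $x,y\in Q$ and $F\in\{f,g_1,\dots,g_m\}$, and the models are linear. For $\phi(t)=t^2/(2M^2)$, the second condition says that $d$ is $1$-strongly convex. An \emph{oracle call} is an evaluation or a request for one model $\psi_F(\cdot,x)$.

\begin{theorem}\label{exact}
Under the assumptions of Theorem \ref{thm}, each of the following problems can be solved with accuracy $\varepsilon+\delta$ using $O(N+mN^{1/(p+1)})$ expected oracle calls, of which $O(N)$ request a model:
\begin{itemize}
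\item[(i)] problem \eqref{main} with known $f^*$;
\item[(ii)] the minimax problem $g(x)\to\min_{x\in Q}$, where now $x^*$ is a minimizer of $g$;
\item[(iii)] problem \eqref{main} with unknown $f^*$, under \eqref{norm}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Run one test with $\tau=\varepsilon/4$ and $F_0=f-f^*$.

(ii) We maintain $\ell\le g(x^*)$ and $g(z)\le\ell+\eta+\delta$, where $\eta$ runs through the same values as in Algorithm \ref{full}. By \eqref{range}, we can start with $z=x^0$ and $\ell=g(x^0)-R-\delta$. For each $\eta>\varepsilon$, run a test with $\tau=\eta/6$, $F_0\equiv0$ and $F_i=g_i-\ell-\eta/3$. If it returns $y$, then $g(y)\le\ell+2\eta/3+\delta$, and we set $z:=y$. Otherwise $g(x^*)>\ell+\eta/3$, and we increase $\ell$ by $\eta/3$. In both cases $\eta$ may be replaced by $2\eta/3$. The costs are summed by \eqref{geom}.

(iii) At the end of Appendix A we show that under \eqref{norm} the procedure of Lemma \ref{levels}(b) needs only $O(N_\tau)$ subgradients and $O(N_\tau+mT_\tau)$ expected evaluations. Use it in Algorithm \ref{full} with $k=1$, and apply \eqref{geom}.
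\end{proof}

\begin{remark}
For the Euclidean $d$, part (ii) removes all logarithms from \eqref{asi}. In part (iii) one subgradient serves several proximal mappings, of which there are $O(N\log N)$ in total. In parts (i) and (ii) there are $O(N)$.
\end{remark}

\section{Lower Complexity Bounds}\label{s4}

Let $p\ge2$, and let $Q$ be the unit ball of the norm $\|\cdot\|_p$ in $\mathbb R^D$. Take $d(x)=\|x\|_p^p$, $x^0=0$ and $\Theta_0=1$. With $z=(x+y)/2$, Clarkson's inequality gives
$$
V(y,x)=2V(z,x)+d(x)+d(y)-2d(z)\ge2^{1-p}\|y-x\|_p^p .
$$
Thus functions whose subgradients have dual norm at most $2$ satisfy \eqref{norm} and \eqref{model} with $M=2$, $\phi(t)=(t/4)^p$ and $\delta=0$. Here $N=(16/\varepsilon)^p$.

\begin{theorem}\label{lower}
Let $p\ge2$, $m\ge1$, $0<\varepsilon\le1/8$, and let $D$ be sufficiently large. Suppose that a randomized method makes at most $H$ queries, each returning the value and a subgradient of one function at one point of $Q$. Suppose also that for every feasible problem of the above class with $f\equiv0$, it finds $\widehat x\in Q$ with $g(\widehat x)\le\varepsilon$ with probability at least $2/3$. Then
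$$
H\ge c_p\bigl(N+mN^{1/(p+1)}\bigr),
$$
where $c_p>0$ depends only on $p$.
\end{theorem}

The proof is in Appendix B. For $p=2$ the bound is due to \cite{Ball}. By Markov's inequality, it also holds for the expected number of queries of a method that is always correct. It applies to minimax problems as well, since minimizing $g$ with accuracy $\varepsilon$ solves these instances. Hence all three parts of Theorem \ref{exact} are optimal up to a constant for $p\ge2$.

\section*{Conclusion}

For the $(\delta,\phi,V)$--model, about $N^{1/(p+1)}$ passes over the constraints are enough to reach the accuracy $\varepsilon+\delta$, where the scheme of \cite{Titov} may make a pass on every iteration. For relatively Lipschitz-continuous problems, the coefficient of $m$ thus drops from $\varepsilon^{-2}$ to $\varepsilon^{-2/3}$, and this exponent is optimal. In exchange, the method is randomized, uses values of the objective, and stores the iterates of the current round. The constants were not optimized, and we have not tested the method numerically.

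Two questions remain open. For general models with unknown $f^*$ and $m$ close to $N^{p/(p+1)}$, our upper and lower bounds still differ by a factor of up to $\log\log N$. For $1\le p<2$ we have no matching lower bound.

\begin{thebibliography}{99}

\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021. arXiv:2106.09481.

\bibitem{AB} J.-Y.~Audibert, S.~Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

\bibitem{BGP} G.~Braun, C.~Guzm\'an, S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory 63, 2017.

\bibitem{Ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021. arXiv:2105.01778.

\bibitem{Game} Y.~Carmon, A.~Jambulapati, Y.~Jin, A.~Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

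\bibitem{Christiano} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman, S.-H.~Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.

\bibitem{Clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 1995.

\bibitem{Cotter} A.~Cotter, M.~Gupta, J.~Pfeifer. A light touch for heavily constrained SGD. COLT, 2016. arXiv:1512.04960.

\bibitem{Gladin} E.~Gladin, A.~Popova, G.~Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.

\bibitem{Kiwiel} K.~Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. Math. Oper. Res. 22, 1997.

\bibitem{MirrorPolyak} F.~Kunstner, R.~D'Orazio, V.~S.~Portella, A.~Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, Yu.~Nesterov. New variants of bundle methods. Math. Program. 69, 1995.

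\bibitem{Lu} H.~Lu. ``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. INFORMS J. Optim. 1, 2019.

\bibitem{NY} A.~Nemirovski, D.~Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

\bibitem{Polyak} B.~Polyak. A general method of solving extremum problems. Soviet Math. Dokl. 8, 1967.

\bibitem{Rivest} R.~Rivest, A.~Meyer, D.~Kleitman, K.~Winklmann, J.~Spencer. Coping with errors in binary search procedures. J. Comput. System Sci. 20, 1980.

\bibitem{Savchuk} O.~Savchuk, F.~Stonyakin, M.~Alkousa, R.~Zabirova, A.~Titov, A.~Gasnikov. Online optimization problems with functional constraints under relative Lipschitz continuity and relative strong convexity conditions. arXiv:2303.02746, 2023.

\bibitem{SSW} S.~Shalev-Shwartz, Y.~Wexler. Minimizing the maximal loss: how and why. ICML, 2016. arXiv:1602.01690.

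\bibitem{Adaptive} F.~Stonyakin, A.~Titov, M.~Alkousa, O.~Savchuk, A.~Gasnikov. Adaptive algorithms for relatively Lipschitz continuous convex optimization problems. arXiv:2107.05765, 2021.

\bibitem{Titov} A.~Titov, F.~Stonyakin, M.~Alkousa, S.~Ablaev, A.~Gasnikov. Analogues of switching subgradient schemes for relatively Lipschitz-continuous convex programming problems. arXiv:2003.09147, 2020.

\end{thebibliography}

\section*{Appendix A. The proof of Lemma \ref{levels}(b)}

Here all levels are treated at the same time. Put
$$
n=\lceil4pT_\tau\rceil+S^2,\qquad\sigma=N_\tau/n,\qquad\beta=S/n\le1.
$$
Then $n\ge4p\sigma^{1/p}$. Also $n=O(T_\tau)$, because $S\le\log_2N_\tau$.

\emph{The procedure.} Let $A$ be the set of indices of the unresolved levels. Each $a\in A$ has its own state $(x_a,s_a)$, initially $(x^0,0)$, and a list of $n_a$ points, initially empty. Its weight is
$$
\mu_a=\exp\bigl(-\beta(n_a+s_a/\sigma)\bigr).
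$$
Before each round, choose a weighted median $c\in A$. This means that each of the sets $A^+=\{a\in A:\ell_a\ge\ell_c\}$ and $A^-=\{a\in A:\ell_a\le\ell_c\}$ carries at least half of the total weight of $A$. For $a\in A^-$ put $\theta_a=\mu_a/\sum_{a'\in A^-}\mu_{a'}$, and keep these numbers fixed during the round.

Regard the family $((x_a,s_a))_{a\in A^-}$ as one compound state, with point $\bar x=\sum\theta_ax_a$ and score $\sum\theta_as_a$. Let $\Step$ act on each component separately. By Jensen's inequality,
\begin{equation}\label{jensen}
\sum_{a\in A^-}\theta_a\phi\bigl((F(x_a)-\delta)_+\bigr)\ge\phi\bigl((F(\bar x)-\delta)_+\bigr).
\end{equation}
So compound states satisfy \eqref{gain}, and Lemmas \ref{mainlemma} and \ref{weights} hold for them. The only change is that a $\Step$ now costs up to $S$ evaluations and $S$ Mirror Descent steps.

Run a round on the compound state with $F_0=f-\ell_c$ and the ranks \eqref{rule}. The vector $W$ is never reset. If the round is productive, append its output to the list of every $a\in A^+$. After the round, reject each $a$ with $s_a>N_\tau$. Accept each remaining $a$ with $n_a=n$, taking the mean of its list as the witness. Remove these indices from $A$, and continue until $A$ is empty.

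\emph{The number of rounds.} Every state in a round is obtained from its initial state by a sequence of $\Step$ operations. So no weight $\mu_a$ increases from one round to the next.

Call a non-productive round \emph{exceptional} if some $s_a$ grows in it by more than $\sigma/\beta=N_\tau/S$. An index to which this has happened $S$ times is removed. Hence there are at most $S^2\le n$ exceptional rounds.

Any other round multiplies the total weight of $A$ by at most $1-\beta/4$. To see this, use $\exp(-u)\le1-u/2$ for $u\in[0,1]$. A productive round multiplies all weights in $A^+$ by at most $1-\beta/2$. In a non-productive round, the increments $D_a$ of the scores satisfy $\sum\theta_aD_a>\sigma$ and $\beta D_a/\sigma\le1$. The total weight then drops by at least
$$
\frac{\beta}{2\sigma}\sum_{a\in A^-}\mu_aD_a\ge\frac\beta2\sum_{a\in A^-}\mu_a\ge\frac\beta4\sum_{a\in A}\mu_a .
$$
The initial total weight is $S$, and every unresolved index has $\mu_a\ge\exp(-2\beta n)=\exp(-2S)$. So the number of rounds that are not exceptional is at most $1+4\beta^{-1}(2S+\ln S)\le13n$. There are at most $14n$ rounds in all.

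\emph{Correctness.} The state of index $a$ is changed only by steps for the functions $g_i$ and $f-\ell_c$ with $\ell_c\ge\ell_a$. If $\ell_a\ge f^*$, it stays valid by Lemma \ref{valid}. So all rejections are correct.

By Lemma \ref{weights}, $W_i\le n$ throughout. A point $y$ in the list of $a$ was produced at a level $\ell_c\le\ell_a$. Therefore
$$
f(y)-\ell_a\le\delta+\tau+\tau e_0(y),\qquad g_i(y)\le\delta+\tau+\tau e_i(y),
$$
where $e_0$ refers to the round that produced $y$. All terms of the sums $W_i$ are non-negative. Averaging over the $n$ points of the list thus shows that their mean is a witness for $\ell_a$.

\emph{The cost.} By Lemma \ref{mainlemma}, there are at most $14n(\sigma+1)=O(N_\tau)$ compound steps. Apart from them, the expected number of evaluations is $O(n(m+\sigma))=O(N_\tau+mT_\tau)$. This proves (b). \qed

\medskip
\emph{The case \eqref{norm}.} In a compound step for $F$, request only $\nabla F(\bar x)$. Then apply $\Step$ to each component with the affine function
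$$
\widetilde F(x)=F(\bar x)+\langle\nabla F(\bar x),x-\bar x\rangle
$$
in place of $F$. By \eqref{norm}, $\widetilde F$ admits a linear model at every point. Since $\widetilde F(x^*)\le F(x^*)$, validity is preserved as before. Since $\widetilde F(\bar x)=F(\bar x)$, inequality \eqref{jensen} for $\widetilde F$ gives \eqref{gain} for $F$. A compound step now needs $O(1)$ oracle calls. So the procedure uses $O(N_\tau)$ subgradients and $O(N_\tau+mT_\tau)$ expected evaluations, as required for Theorem \ref{exact}(iii).

\section*{Appendix B. The proof of Theorem \ref{lower}}

We use two distributions on problems, one for each term. For each of them we may fix the random choices of the method and so assume that it is deterministic. In this appendix, subscripts of $x$ denote coordinates.

\emph{The term $N$.} This argument follows \cite{BGP}. Let $n=\lfloor(2\varepsilon)^{-p}\rfloor\ge16$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Put
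$$
g_1(x)=\dots=g_m(x)=\max_{t\le n}\,(2\varepsilon-\xi_tx_t).
$$
The point $(2\varepsilon\xi_1,\dots,2\varepsilon\xi_n,0,\dots,0)$ is feasible.

The oracle scans the first $n$ coordinates in order of decreasing $|x_t|$, with ties broken by index. It stops at the first $t$ with $\xi_tx_t\le0$, or at the end of the scan. The piece at which it stops is maximal and is returned. The reply depends only on the scanned signs. Each sign that has not been scanned before stops the scan with conditional probability at least $1/2$. So a query exposes at most two new signs on average.

Treat $\widehat x$ as one more query. If $g(\widehat x)\le\varepsilon$, then $\xi_t\widehat x_t>0$ for all $t$, so all $n$ signs are exposed. Hence $2n/3\le2(H+1)$, and $H\ge n/4$.

\emph{The term $mN^{1/(p+1)}$.} We adapt the chain construction of \cite{Ball}, with random coordinates in place of a random rotation. Let $n=\lfloor(4\varepsilon)^{-p/(p+1)}\rfloor\ge1$. Choose $\nu_1,\dots,\nu_n\in\{1,\dots,D\}$ and $o_1,\dots,o_n\in\{1,\dots,m\}$ independently and uniformly. Put
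$$
\lambda_1(x)=4n\varepsilon-x_{\nu_1}-2\varepsilon,\qquad\lambda_t(x)=x_{\nu_{t-1}}-x_{\nu_t}-2\varepsilon\quad(2\le t\le n),
$$
$$
g_i(x)=\max\bigl(\{0\}\cup\{\lambda_t(x):o_t=i\}\bigr).
$$
The oracle returns the first maximal piece. Since $n(4n\varepsilon)^p\le1$, the point with $x_{\nu_t}=4n\varepsilon$ for all $t$ and zeros elsewhere is feasible. If $g(\widehat x)\le\varepsilon$, then summing the inequalities $\lambda_t(\widehat x)\le\varepsilon$ gives $\widehat x_{\nu_n}\ge n\varepsilon\ge\varepsilon$.

Suppose that $H\le mn/20$. Run the method against an auxiliary oracle with a counter $r$, initially $0$. On a query $(i,x)$, this oracle increases $r$ by one if $r<n$ and $i=o_{r+1}$. It then replies as if the pieces $\lambda_t$ with $t>r$ were absent.

Call a query point, or the output point, \emph{lucky} if $|x_{\nu_t}|\ge\varepsilon$ for some $t>r$, where $r$ is the counter before the point is submitted. Given the history, these $\nu_t$ are still uniform. A point of $Q$ has at most $\varepsilon^{-p}$ coordinates of modulus at least $\varepsilon$. So a lucky point occurs with probability at most $(H+1)n\varepsilon^{-p}/D$, which is at most $1/5$ for large $D$.

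At a point that is not lucky, $\lambda_t(x)<0$ for all $t\ge r+2$. The piece $\lambda_{r+1}$ is either taken into account in the reply or does not belong to $g_i$. Thus, if no point is lucky, the auxiliary and the true runs coincide. In that case the method can succeed only if the counter reaches $n$.

Call $t$ \emph{fast} if the counter passes from $t-1$ to $t$ within $m/10$ queries. When the counter becomes $t-1$, the index $o_t$ is still uniform, and the replies do not depend on it until it is queried. So $t$ is fast with probability at most $1/10$. If the counter reaches $n$ within $mn/20$ queries, then at least $n/2$ indices are fast. By Markov's inequality, this has probability at most $1/5$.

The method therefore succeeds with probability at most $2/5$, which is a contradiction. Hence $H>mn/20$. Since $N=(16/\varepsilon)^p$, the two bounds together prove the theorem. \qed

\end{document}
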